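\documentclass[a4paper,11pt]{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb{R}}
\newcommand{\ze}{\mathbb{Z}}
\newcommand{\qu}{\mathbb{Q}}
\newcommand{\co}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\id}{\mathrm{id}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title[The optimal order of wavelet quantization]{The optimal order of quantization in a compactly supported orthonormal wavelet basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

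\begin{document}

\begin{abstract}
We ask how fast the wavelet coefficients of a quantization error can be made to decay toward the coarse scales. For periodic discrete-time signals and every real, compactly supported orthonormal wavelet, we determine the supremum of the possible orders of decay. It is finite exactly when the filter coefficients are algebraic, and it is then given by a formula involving the Galois conjugates of the filter. It equals $1$ for the Haar wavelet, exceeds $1$ for all the others, and equals $3+\frac12\log_2 3$ for the four-tap Daubechies wavelet. Every smaller order is achieved by one-bit quantization, for signals with values in a fixed compact subinterval of $(0,1)$.
\end{abstract}

\maketitle

\section{Introduction}

Nakamura \cite{Na} showed that a real signal of length $2^N$ can be rounded to an integer signal, with pointwise error less than one, so that every Haar coefficient of the error is as small as the integrality of the output permits. With the $\ell^1$ normalization, the coefficients at scale $2^m$ are at most $2^{-m}$. His construction is arithmetic: it uses the fact that the Haar coefficients of an integer signal lie in a lattice. Here we ask what replaces the rate $2^{-m}$ for other wavelets, whose filters are usually irrational.

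The standard tool for such questions is $\Sigma\Delta$ quantization, which writes the error as a high order difference of a bounded sequence and then uses the smoothness of the test function (see, e.g., \cite{DD}, \cite{DGK}). A compactly supported wavelet has only limited smoothness. For the four-tap Daubechies wavelet, this argument gives the order $1.207\ldots$. We show that the optimal order is $3.792\ldots$, and we find its value for every wavelet. The number fields generated by wavelet filters have been studied in connection with fast algorithms \cite{KB}, \cite{Kl}, but we know of no earlier work relating them to the accuracy of signal quantization.

\medskip
Let $X_N$ be the space of real $2^N$-periodic sequences $f=(f[j])_{j\in\ze}$. We write $\|f\|$ for the supremum norm and $\mean f$ for the average over a period. We set $\tau f[j]=f[j+1]$ and $\Delta=\tau-1$. For a polynomial $a(z)=\sum a_nz^n$, we write $\|a\|_1=\sum|a_n|$ and
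\[
\T_af[j]=\sum_n a_nf[2j+n],\qquad a^{(m)}(z)=a(z)a(z^2)\cdots a(z^{2^{m-1}}),
\]
so that $\T_a^mf[j]=\sum_n a^{(m)}_nf[2^mj+n]$.

By a \textit{wavelet filter} we mean a real polynomial $h$, of degree $L$, such that
\begin{equation}\label{eq-qmf}
h(0)\neq0,\qquad h(1)=1,\qquad h(z)h(1/z)+h(-z)h(-1/z)=1,
\end{equation}
and which satisfies Cohen's condition: the only cycle of the map $\zeta\mapsto\zeta^2$ consisting of roots of $h(-z)$ is $\{1\}$. These are, up to translation, the filters of the real, compactly supported orthonormal scaling functions (\cite{Da}, Chapter 6). We factor
\[
h(z)=(1+z)^pq(z),\qquad q(-1)\neq0,\qquad \ell=\deg q=L-p,
\]
where $p\geq1$ is the number of vanishing moments. We put $\tilde h(z)=z^Lh(-1/z)$ and
\[
\T=\T_h,\qquad \Q=\T_q,\qquad \W_m=\T_{\tilde h}\T^{m-1}\quad(m=1,\dots,N).
\]
The numbers $\W_mf[j]$ are the \textit{wavelet coefficients} of $f\in X_N$ at scale $2^m$. The orthonormal coefficients used in \cite{Na} are $2^{(m-N)/2}\W_mf[j]$, together with $\mean f$. We note
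\begin{equation}\label{eq-commute}
\T\Delta^p=\Delta^p\Q .
\end{equation}

We next define the exponent. The sequence $\|a^{(m)}\|_1$ is submultiplicative, so for $a\neq0$ we may set
\begin{equation}\label{eq-s}
s(a)=-\lim_{m\to\infty}\frac1m\log_2\|a^{(m)}\|_1,
\quad\text{and we have}\quad \|a^{(m)}\|_1\geq2^{-s(a)m}.
\end{equation}
Let $K=\qu(h_0,\dots,h_L)\subset\re$. If $K$ is a number field, let $\cc$ be the fractional ideal generated by $h_0,\dots,h_L$, let $\Nm\cc$ be its absolute norm, and define
\begin{equation}\label{eq-alpha}
\alpha(h)=-\log_2\Nm\cc-\sum_{\sigma\neq\id}s(\sigma q).
\end{equation}
The sum runs over the embeddings $\sigma:K\to\co$ other than the inclusion, and $\sigma$ acts on the coefficients of $q$. If some $h_n$ is transcendental, we define $\alpha(h)=\infty$.

Our main results are the following two theorems.

\begin{thm}\label{thm-main}
Let $h$ be a wavelet filter, $0<\beta<\alpha(h)$ and $\delta>0$. There is $C=C(h,\beta,\delta)$ such that for every $N\geq1$ and $f\in X_N$ there is an integer valued $g\in X_N$ with
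\begin{equation}\label{eq-main}
\|\W_mf-\W_mg\|\leq C2^{-\beta m},\qquad m=1,\dots,N,
\end{equation}
with $|\mean f-\mean g|\leq C2^{-N}$, and with
\begin{equation}\label{eq-pointwise}
\lfloor f[j]-\delta\rfloor\leq g[j]\leq\lceil f[j]+\delta\rceil,\qquad j\in\ze.
\end{equation}
In particular $\|f-g\|<1+\delta$, and if $f$ takes values in $[\delta,1-\delta]$, then $g$ takes values in $\{0,1\}$.
\end{thm}

\begin{thm}\label{thm-lower}
Let $h$ be a wavelet filter with algebraic coefficients, $\beta>\alpha(h)$ and $C>0$. For every sufficiently large $N$ there is $f\in X_N$, with values in $[1/3,2/3]$, such that no integer valued $g\in X_N$ satisfies \eqref{eq-main}.
\end{thm}

Thus $\alpha(h)$ is the optimal order, and it is the same for two quantization levels as for infinitely many. In the next statement, $\nu(n)$ is the number of ones in the binary expansion of $n$.

\begin{cor}\label{cor-values}
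\textup{(i)} Every wavelet filter satisfies $\alpha(h)\geq p$. We have $\alpha(h)=1$ if and only if $h$ is the Haar filter $(1+z)/2$.

\textup{(ii)} The four-tap Daubechies filter has $\alpha(h)=3+\frac12\log_23$.

\textup{(iii)} Let $h$ be a Daubechies filter with $2p$ taps, $p\geq2$, for any real choice of the spectral factor, and let $d=[K:\qu]$. Then $d\geq2$, and
\[
\alpha(h)\geq p+d\Bigl(p-1-\frac{\nu(p-1)}2\Bigr)\geq3p-2-\nu(p-1).
\]
\end{cor}

\begin{rem}
A $\Sigma\Delta$ scheme of order $p$ gives $f-g=\text{const}+\Delta^pu$ with $u$ bounded. By \eqref{eq-commute}, this yields \eqref{eq-main} for $\beta<s(q)$. The number $s(q)$ is the $L^1$ smoothness exponent of the scaling function \cite{Vi}, and it never exceeds $p$. For the six-tap Daubechies filter, $p=3$ and $K=\qu\bigl(\sqrt{5+2\sqrt{10}}\bigr)$ has degree $4$, so $\alpha(h)\geq9$. Whenever $d$ has its largest possible value $2^{p-1}$, the bound in (iii) is exponential in $p$. We refer to \cite{Kl} for the Galois theory of these filters.
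\end{rem}

\begin{rem}
If $\beta>p$, then \eqref{eq-main} and Lemma~\ref{lem-primitive} below show that the normalized Fourier coefficient of $f-g$ at a frequency $0<|\xi|\leq 2^{N-1}$ is $O((|\xi|/2^N)^p)$. So the usual noise shaping in the Fourier space is retained.
\end{rem}

\begin{rem}
For the Haar filter, one can take $\beta=1$ and $\delta=0$ by \cite{Na}. For $\beta>1$, no filter allows $\delta=0$; see Remark~\ref{rem-delta}. We do not decide whether the endpoint $\beta=\alpha(h)$ is attained in general, and we do not estimate the constant $C$, which our proof makes very large.
\end{rem}

The idea of the proof is to find a finite pattern of $0$'s and $\pm1$'s which $\Q^m$ maps to a single nonzero sample $\lambda$, with $|\lambda|\leq2^{-\beta m}$. Substituting this pattern into itself produces the powers of $\lambda$ without increasing the amplitude, and the error can then be removed one digit at a time, as in an expansion in base $1/\lambda$. We obtain the pattern from a central polynomial for matrices and Minkowski's theorem.

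\section{Proof of Theorem~\ref{thm-main}}

If $\ell=0$, then \eqref{eq-qmf} forces $h$ to be the Haar filter, and the theorem follows from \cite{Na}, Theorem 1. We assume $\ell\geq1$ throughout this section.

\subsection{Transition matrices}
We identify a Laurent polynomial with a finitely supported sequence, $z^{-j}$ being the unit impulse at $j$. Then $\tau$ is multiplication by $z$. Let $P_n$ be the space of complex polynomials of degree less than $n$. We define operators $B_0,B_1$ on $P_L$ by
\[
h(z)y(z)=(B_0y)(z^2)+z\,(B_1y)(z^2),
\]
and operators $A_0,A_1$ on $P_\ell$ in the same way with $q$ in place of $h$. We regard them as matrices in the monomial basis. For a binary word $w=\varepsilon_m\cdots\varepsilon_1$ of length $|w|=m$, we set $n(w)=\sum\varepsilon_i2^{i-1}$ and $B_w=B_{\varepsilon_m}\cdots B_{\varepsilon_1}$, and similarly $A_w$. Since $\T(z^{-\varepsilon}y)=B_\varepsilon y$ and $\T\tau^2=\tau\T$, and likewise for $\Q$, we have
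\begin{equation}\label{eq-words}
\T^m(z^{-n(w)}y)=B_wy\quad(y\in P_L),\qquad
\Q^m(z^{-n(w)}y)=A_wy\quad(y\in P_\ell).
\end{equation}
Put $V_i=(z-1)^iP_{L-i}$ for $0\leq i\leq p$. The identity $h(z)(z-1)^i=(z^2-1)^i(1+z)^{p-i}q(z)$ shows that each $V_i$ is invariant under $B_0$ and $B_1$, and that
\begin{equation}\label{eq-flag}
B_\varepsilon\bigl((z-1)^py\bigr)=(z-1)^pA_\varepsilon y,\qquad
(B_0-B_1)V_i\subset V_{i+1}\quad(i<p).
\end{equation}
We also have $(B_\varepsilon y)(1)=y(1)/2$.

The common invariant subspaces of transition matrices were classified by Protasov \cite{Pr}; see also \cite{Ni}, Section 2. We need a version for words of equal length, and we prove it by a similar argument.

\begin{lem}\label{lem-irr}
\textup{(i)} The operators $A_\varepsilon$ and $B_\varepsilon$ are invertible. The characteristic polynomial of $A_1^{-1}A_0$ is a constant multiple of $q(-z)$.

\textup{(ii)} If $M\neq0$ is a subspace of $P_L$ such that $B_wM$ depends only on $|w|$, then $M$ is one of $V_0,\dots,V_p$. This applies in particular to common invariant subspaces.

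\textup{(iii)} There is $m_1$ such that $\{A_w\mid |w|=m\}$ spans $M_\ell(\co)$ for each $m\geq m_1$.
\end{lem}

\begin{proof}
(i) By \eqref{eq-qmf}, $h(z)$ and $h(-z)$ are coprime. If $B_\varepsilon y=0$, then $h(z)y(z)=\pm h(-z)y(-z)$, so $h(-z)$ divides $y$, and $y=0$. Since $h(z)h(-z)$ is even, $B_0y=B_1y'$, where $y'$ is the remainder of $zy$ modulo $h(-z)$. Hence $B_1^{-1}B_0$ is multiplication by $z$ on $\co[z]/(h(-z))$. The same argument applies to $q$.

(ii) Put $M_n=B_0^nM$. Then $B_0M_n=B_1M_n=M_{n+1}$, so $M_n$ is a nonzero ideal of $\co[z]/(h(-z))$. It consists of the multiples in $P_L$ of a monic proper divisor $r_n$ of $h(-z)$. Since $B_0r_n,B_1r_n\in M_{n+1}$, the polynomial $r_{n+1}(z^2)$ divides $h(z)r_n(z)$. As $h$ has no pair of opposite roots, every root of $r_{n+1}$ is the square of a root of $r_n$.

A root $\zeta_L$ of $r_L$ therefore ends a chain $\zeta_0,\dots,\zeta_L$ of roots of $h(-z)$ with $\zeta_{n+1}=\zeta_n^2$. Two members of the chain coincide, so $\zeta_L$ lies on a cycle of roots of $h(-z)$. By Cohen's condition, $\zeta_L=1$. Thus $M_L=V_i$ with $i\leq p$, and $M=B_0^{-L}V_i=V_i$.

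(iii) Let $\mathcal U_m$ be the span in question. Its dimension is nondecreasing, since $A_0\mathcal U_m\subset\mathcal U_{m+1}$, and so it is constant for $m\geq m_1$, say. For such $m$ we have $A_u\mathcal U_m=\mathcal U_{m+|u|}$. Hence $\mathcal U_m$ is stable under left multiplication by the matrices $A_v^{-1}A_u$ with $|u|=|v|$. These act irreducibly on $P_\ell$, by (ii) and \eqref{eq-flag}, and so they generate $M_\ell(\co)$ by Burnside's theorem. Since $\mathcal U_m$ contains an invertible matrix, it equals $M_\ell(\co)$.
\end{proof}

\subsection{Scalar forms}
A \textit{form} of degree $m$ is a polynomial $F=\sum_{|w|=m}F_w\x_w$ with integer coefficients in two noncommuting variables $\x_0,\x_1$. Its \textit{support} is $\{w\mid F_w\neq0\}$. We write $F(A)=\sum F_wA_w$ and $F(B)=\sum F_wB_w$. We call $F$ \textit{scalar, with value} $\lambda$, if $F(A)=\lambda I$ and $\lambda\neq0$.

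We use the following theorem of Formanek \cite{Fo}, conjectured by Regev. Take the monomial
\[
x_1\,y_1\;x_2x_3x_4\;y_2y_3y_4\cdots
\]
in $x_1,\dots,x_{\ell^2},y_1,\dots,y_{\ell^2}$, with pairs of blocks of lengths $1,3,\dots,2\ell-1$. Let $\Reg(x;y)$ be its signed sum over all permutations of the $x_i$ and, independently, of the $y_i$. Then on $M_\ell(\co)$ the polynomial $\Reg$ takes only scalar values, and it is not identically zero. Being multilinear and alternating in each list, it must satisfy
\begin{equation}\label{eq-regev}
\Reg(x;y)=c_\ell\det(x)\det(y)\,I,\qquad c_\ell\neq0,
\end{equation}
where $\det(x)$ is the determinant of $x_1,\dots,x_{\ell^2}$ as vectors in $\co^{\ell^2}$.

Choose words $w_1,\dots,w_{\ell^2}$ of length $m_1$ such that the $A_{w_i}$ are a basis. For $\varepsilon=0,1$, let $Y_\varepsilon$ be the form obtained from $\Reg$ by putting $x_i=y_i=\x_\varepsilon\x_{w_i}$. It is scalar by \eqref{eq-regev}. Its coefficients are $0,\pm1$, because distinct pairs of permutations give distinct words, and these words all begin with $\varepsilon$. Hence
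\[
D_0=Y_0Y_1,\qquad D_1=Y_1Y_0
\]
are scalar forms with coefficients $0,\pm1$ and disjoint supports. They have the same degree $m_0>m_1$ and the same value $\kappa$.

The next lemma is a graded variant of central localization, a standard device in the theory of polynomial identities.

\begin{lem}\label{lem-all}
For any finite set $\mathcal E\subset M_\ell(K)$ there are $\lambda_0\neq0$ and forms $F_E$, $E\in\mathcal E$, all of one degree, such that $F_E(A)=\lambda_0E$.
\end{lem}

\begin{proof}
Let $\mathcal B\subset M_\ell(K)$ be the set of matrices $F(A)/\lambda$, where $F$ is a form and $\lambda$ is the value of a scalar form of the same degree. Multiplying by scalar forms, we can give finitely many elements of $\mathcal B$ a common denominator. So $\mathcal B$ is a ring, and it suffices to show $\mathcal B=M_\ell(K)$.

The set $K_0=\{t\mid tI\in\mathcal B\}$ is a subfield of $K$, since a nonzero element is inverted by exchanging numerator and denominator. The ring $\mathcal B$ contains the matrices $A_w/\kappa$, $|w|=m_0$, and hence a basis $E_1,\dots,E_{\ell^2}$ of $M_\ell(\co)$. By Cramer's rule and \eqref{eq-regev}, the coordinates of any $E\in\mathcal B$ in this basis are quotients of values of $\Reg$ on $\mathcal B$. Thus $\mathcal B=\bigoplus K_0E_i$.

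Left multiplication by $E\in\mathcal B$ on $M_\ell(\co)$ has trace $\ell\operatorname{tr}E$, and it has a matrix over $K_0$. So $\operatorname{tr}E\in K_0$. Applying this to the powers of $E$, we see that the characteristic polynomial of $E$ is in $K_0[z]$. As $\mathcal B$ is finite dimensional over $K_0$, it contains the inverse of each of its nonsingular matrices, and so it contains
\[
A_1^{-1}A_0=(A_0^{m_0-1}A_1/\kappa)^{-1}(A_0^{m_0}/\kappa).
\]
Lemma~\ref{lem-irr}(i) and $q(1)=2^{-p}$ now give $q\in K_0[z]$. Hence $K_0=K$ and $\mathcal B=M_\ell(K)$.
\end{proof}

\begin{lem}\label{lem-small}
If $0<\beta<\alpha(h)$, there are scalar forms $R,R'$ with coefficients $0,\pm1$ and disjoint supports, of the same degree $m\geq1$ and with the same value $\lambda$, such that $|\lambda|\leq2^{-\beta m}$.
\end{lem}

\begin{proof}
Let $F$ be a scalar form with value $\lambda_F$ and with $|F_w|\leq2^b$, where $b\in\mathbb N$. The $2^b$ products $D_{\varepsilon_1}\cdots D_{\varepsilon_b}$ have disjoint supports and the same value $\kappa^b$. Replace each term $F_w\x_w$ by $\operatorname{sgn}(F_w)\x_w$ times a sum of $|F_w|$ distinct such products, and call the result $F'$. Then $R=F'D_0$ and $R'=F'D_1$ have coefficients $0,\pm1$, disjoint supports, degree $\deg F+(b+1)m_0$ and value $\lambda_F\kappa^{b+1}$. It is therefore enough to find $F$ and $b$ with
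\begin{equation}\label{eq-goal}
-\log_2|\lambda_F|\geq\beta\deg F+\gamma(b+1),\qquad\text{where }\gamma=\beta m_0+\bigl|\log_2|\kappa|\bigr|.
\end{equation}

\textit{The transcendental case.} Let $\theta\in K$ be transcendental, and fix an integer $n>\gamma$. By Lemma~\ref{lem-all} there are scalar forms $G_0,\dots,G_n$ of one degree, with values $\lambda_0\theta^i$. By the pigeonhole principle, for each $j\in\mathbb N$ there are integers $|c_i|\leq2^j$, not all zero, with $\sum c_i\theta^i=O(2^{-nj})$. This sum is nonzero. So $F=\sum c_iG_i$ is scalar, we may take $b=j+O(1)$, and \eqref{eq-goal} holds for large $j$.

\textit{The algebraic case.} We fix $k\in\mathbb N$, to be chosen below, and write
\[
q^{(k)}=\sum_{0\leq n<\ell2^k}a_nz^n,\qquad \rho_\sigma=\sum_n|\sigma a_n|,\qquad \mathfrak a=\cc^k .
\]
By Gauss's lemma for fractional ideals, the $a_n$ generate $\mathfrak a$. By Minkowski's theorem, \eqref{eq-s} and \eqref{eq-alpha}, for every $j\in\mathbb N$ there is a nonzero $y\in\mathfrak a^j$ with
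\begin{equation}\label{eq-mink}
|\sigma y|\leq\rho_\sigma^j\quad(\sigma\neq\id),\qquad
|y|\leq C_K\Bigl(\Nm\mathfrak a\Big/\prod_{\sigma\neq\id}\rho_\sigma\Bigr)^j\leq C_K2^{-\alpha(h)kj},
\end{equation}
where $C_K\geq1$ depends only on $K$. Since $\Nm\mathfrak a\leq\prod_\sigma|\sigma a_0|\leq\prod_\sigma\rho_\sigma$, we have $|\sigma y|\leq C_K\rho_\sigma^j$ for all $\sigma$, including $\id$.

We claim that there is $C_k$ with the following property. If $i\geq1$, $x\in\mathfrak a^i$ and $|\sigma x|\leq t\rho_\sigma^i$ for all $\sigma$, then
\begin{equation}\label{eq-descent}
x=\sum_na_nx_n,\qquad x_n\in\mathfrak a^{i-1},\qquad|\sigma x_n|\leq(t+C_k)\rho_\sigma^{i-1}\ \text{ for all }\sigma.
\end{equation}
Indeed, the equation has a solution $(x_n')$ in $\mathfrak a^{i-1}$. It also has a solution $(x_n'')$ in $K\otimes_\qu\re$ with $|\sigma x''_n|\leq t\rho_\sigma^{i-1}$, given by $\sigma x_n''=\sigma(x)\,\overline{\operatorname{sgn}(\sigma a_n)}/\rho_\sigma$. The solutions of $\sum a_n\xi_n=0$ in the ring of integers $\mathcal O_K$ form a full lattice in the space of its solutions in $K\otimes_\qu\re$. So some lattice point $(\xi_n)$ is within a distance $C_k$ of $\bigl((x_n''-x_n')/a_0^{i-1}\bigr)$, in every coordinate and every embedding. Then $x_n=x_n'+a_0^{i-1}\xi_n$ satisfies \eqref{eq-descent}. This is an analogue, over $K$, of the splitting of totals in \cite{Na}.

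Applying the claim $j$ times, we obtain
\[
y=\sum_{\mathbf n=(n_1,\dots,n_j)}c_{\mathbf n}\,a_{n_1}\cdots a_{n_j},\qquad
c_{\mathbf n}\in\mathcal O_K,\quad|\sigma c_{\mathbf n}|\leq C_K+jC_k.
\]
In a fixed integral basis $(\omega_e)$, we have $c_{\mathbf n}=\sum_ec_{\mathbf n,e}\omega_e$ with integers $c_{\mathbf n,e}=O_k(j)$.

We now turn this expression into a form. Let $E_{ri}$, $0\leq r,i<\ell$, be the matrix units. Lemma~\ref{lem-all} gives forms $G_{ri}$ and $\Omega_e$ of one degree $m_2$, all independent of $k$, with $G_{ri}(A)=\lambda_0E_{ri}$ and $\Omega_e(A)=\lambda_0\omega_eI$. Write $n=n(w)+2^ki$ with $|w|=k$ and $0\leq i<\ell$. By \eqref{eq-words}, $a_n$ is the $(i,0)$ entry of $A_w$. Thus
\[
H_n=\sum_{r=0}^{\ell-1}G_{ri}\,\x_w\,G_{0r}\qquad\text{satisfies}\qquad H_n(A)=\lambda_0^2a_nI.
\]
A monomial of degree $k+2m_2$ determines its middle word $w$. Hence the absolute values of its coefficients in the $H_n$, summed over $n$, are at most a constant $C_1\geq1$ independent of $k$. It follows that
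\[
F=\sum_{\mathbf n,e}c_{\mathbf n,e}\,\Omega_eH_{n_1}\cdots H_{n_j}
\]
is scalar with value $\lambda_0^{2j+1}y$, has degree $j(k+2m_2)+m_2$, and has coefficients $O_k(jC_1^j)$. Choose $k$ so that
\[
\alpha(h)k-2\log_2|\lambda_0|>\beta(k+2m_2)+\gamma\log_2C_1.
\]
By \eqref{eq-mink}, the inequality \eqref{eq-goal} then holds for large $j$.
\end{proof}

\subsection{Quantization for the reduced filter}

\begin{lem}\label{lem-Q}
Let $0<\beta<\alpha(h)$. There is $C_0$ such that for every $N\geq0$ and $u\in X_N$ there is an integer valued $G\in X_N$ with
\[
\|\Q^k(u-G)\|\leq C_02^{-\beta k},\qquad k=0,\dots,N.
\]
\end{lem}

\begin{proof}
Take $R,R',m,\lambda$ from Lemma~\ref{lem-small}. For a sequence $x$ we define $\U x$ and $\U'x$ by
\[
\U x[2^mj+n(w)]=R_w\,x[j],\qquad \U'x[2^mj+n(w)]=R'_w\,x[j]\qquad(|w|=m).
\]
By \eqref{eq-words}, $\Q^m\U x=\Q^m\U'x=\lambda x$. Since the supports are disjoint,
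\begin{equation}\label{eq-max}
\|\U x+\U'x'\|\leq\max(\|x\|,\|x'\|).
\end{equation}
Let $n=\lfloor N/m\rfloor$. By rounding to nearest integers, we write successively
\[
u=x_0+u_0,\qquad \lambda^{-1}\Q^mu_{i-1}=x_i+u_i\quad(i=1,\dots,n),
\]
with $x_i\in X_{N-mi}$ integer valued and $\|u_i\|\leq1/2$. The $x_i$ with $i\geq1$ are bounded independently of $i$, $N$ and $u$. We define, backwards,
\[
Z_n=0,\qquad Z_{i-1}=\U Z_i+\U'x_i .
\]
These are integer sequences, uniformly bounded by \eqref{eq-max}, and
$\Q^m(u_{i-1}-Z_{i-1})=\lambda(u_i-Z_i)$. Hence $G=x_0+Z_0$ satisfies $\Q^{mi}(u-G)=\lambda^i(u_i-Z_i)$ for $0\leq i\leq n$. This proves the estimate when $m$ divides $k$. The other cases follow by applying $\Q$ fewer than $m$ more times.
\end{proof}

\subsection{Reduction to neighboring levels}
To obtain \eqref{eq-pointwise}, we reserve a few samples in each long block as switches, round the other samples, and apply Lemma~\ref{lem-Q} through the switches. We write $|y|$ for the Euclidean norm of the coefficients of $y\in P_L$, and
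\[
v_{n,k}=\T^n(z^{-k})=\sum_{i=0}^{L-1}h^{(n)}_{k+2^ni}\,z^i,\qquad0\leq k<2^n.
\]
Then $v_{n,k}(1)=2^{-n}$, and orthonormality gives
\begin{equation}\label{eq-l2}
\sum_k|v_{n,k}|^2=\sum_j\bigl(h^{(n)}_j\bigr)^2=2^{-n}.
\end{equation}
Part (ii) of the next lemma is a form of the known local linear independence of the shifts of a scaling function \cite{Le}. The use of sunflowers to find equal subset sums, as in (iii), appears in \cite{ES}.

\begin{lem}\label{lem-switch}
There are $c>0$ and a finite set $\mathcal F$ of forms with the following properties.

\textup{(i)} For each real $y\in P_L$ there is $F\in\mathcal F$ such that $F(B)y=\mu(z-1)^p$ with $|\mu|\geq c|y|$.

\textup{(ii)} For all large $n$ and all real $a\in P_L$, we have $\sum_k|\langle a,v_{n,k}\rangle|\geq c|a|$.

\textup{(iii)} Given $J\in\mathbb N$, for all large $m$ there are disjoint nonempty sets $S_1,\dots,S_{2J}\subset\{0,\dots,2^m-1\}$, each of size at most $m^{L+2}$, such that $y=\sum_{k\in S_i}v_{m,k}$ does not depend on $i$ and satisfies $|y|\leq2y(1)$.
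\end{lem}

\begin{proof}
(i) By \eqref{eq-flag}, $(B_0-B_1)^p$ maps $P_L$ into $V_p$. It is invertible on $V_p$, since $1$ is not an eigenvalue of $A_1^{-1}A_0$. The common kernel of the operators $(B_0-B_1)^pB_w$, over all words $w$, is invariant and does not contain $V_p$. By Lemma~\ref{lem-irr}(ii) it is zero. Take forms $G_{0i}$ with $G_{0i}(A)=\lambda_0E_{0i}$ from Lemma~\ref{lem-all}. Evaluated at $B$, the form $G_{0i}(\x_0-\x_1)^p\x_w$ sends $y$ to $\mu_{i,w}(y)(z-1)^p$, and the linear functionals $\mu_{i,w}$ have zero common kernel. Finitely many of them already have this property, and (i) follows by compactness.

(ii) Let $\varphi(x)=2\sum h_k\varphi(2x-k)$ be the orthonormal scaling function. It is supported in $[0,L]$ and has integral $1$. We have $h^{(n)}_k=\int\varphi(x)\varphi(2^nx-k)\,dx$. By the usual approximate identity argument, the step functions equal to $2^nh^{(n)}_k$ on $[k2^{-n},(k+1)2^{-n})$ converge to $\varphi$ in $L^2$. Hence, uniformly for $|a|=1$,
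\[
\sum_k|\langle a,v_{n,k}\rangle|\to\int_0^1|\langle a,\Phi(x)\rangle|\,dx,\qquad
\Phi(x)=\sum_{i=0}^{L-1}\varphi(x+i)z^i .
\]
We have $\Phi((x+\varepsilon)/2)=2B_\varepsilon\Phi(x)$ almost everywhere on $(0,1)$. So the smallest subspace containing almost all $\Phi(x)$ is invariant. It is not contained in $V_1$, as $\int\varphi=1$, and by Lemma~\ref{lem-irr}(ii) it is $P_L$. The limit is therefore positive on the unit sphere.

(iii) Put $e=m^{L+2}$. Each coefficient of a subset sum of the $v_{m,k}$ is a homogeneous polynomial of degree $m$ in $h_0,\dots,h_L$, with integer coefficients between $0$ and $(L+1)^m$. So for large $m$ the number of distinct subset sums is at most
\[
\bigl((L+1)^m+1\bigr)^{L(m+1)^L}\leq2^e.
\]
By \eqref{eq-l2}, at least $2^{m-1}$ indices $k$ satisfy $|v_{m,k}|\leq2^{1-m}$. They have at least $(2^{m-1}/e)^e$ subsets of size $e$. For large $m$, more than $e!\,(2J)^e$ of these subsets have the same sum. By the sunflower lemma \cite{ER}, a family of that many $e$-element sets has $2J$ members whose pairwise intersections all coincide. Removing the common intersection gives the sets $S_i$.
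\end{proof}

We now prove the theorem. We may assume $\delta\leq1$, and we put $t=4/(c\delta)$. An integer $J$, depending only on $h,\beta,\delta$, is specified in Step 2. We take $m$ large, take $S_i$ and $y$ from Lemma~\ref{lem-switch}(iii), and take $F$ and $\mu$ for this $y$ from (i). We set
\[
r=\deg F,\qquad n=m+r,\qquad\eta=y(1)\geq2^{-m}.
\]
Then $|y|\leq2\eta$ and $|\mu|\geq c\eta/\sqrt L$. We may assume $N\geq n$, since for smaller $N$ rounding to nearest integers suffices.

\medskip
\textit{Step 1: a first rounding.} We describe a sequence $g_0$ on the block $\{0,\dots,2^n-1\}$. The other blocks of length $2^n$ in a period are treated in the same way.

We call the sets $2^mn(w)+S_i$, with $|w|=r$ and $1\leq i\leq2J$, \textit{switches}. They are disjoint, and by \eqref{eq-words} the indicator function of $2^mn(w)+S_i$ is mapped by $\T^n$ to $B_wy$. Let $Z$ consist of the points of the switches and of all $k$ with $|v_{n,k}|>t2^{-n}$. By \eqref{eq-l2}, for large $m$ we have
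\[
\sum_{k\in Z}|v_{n,k}|\leq\frac1t+2^r\cdot2J\,m^{L+2}\cdot t2^{-n}\leq\frac2t=\frac{c\delta}2 .
\]
Put $g_0=\lfloor f\rfloor+1$ on the switches with $i\leq J$, and $g_0=\lfloor f\rfloor$ on the rest of $Z$. Then $\sum_{k\in Z}(f-g_0)[k]v_{n,k}$ has norm at most $c\delta/2$.

By Lemma~\ref{lem-switch}(ii), the convex set $\{\sum_{k\notin Z}x_kv_{n,k}\mid|x_k|\leq\delta\}$ has support function at least $c\delta|a|/2$. It therefore contains the ball of radius $c\delta/2$. So there is a real vector $f'$, equal to $g_0$ on $Z$ and within $\delta$ of $f$ off $Z$, with $\sum f'[k]v_{n,k}=\sum f[k]v_{n,k}$.

Consider the nonempty polytope of vectors $x$ with $\lfloor f'\rfloor\leq x\leq\lceil f'\rceil$ and $\sum x[k]v_{n,k}=\sum f[k]v_{n,k}$. Any vertex has at most $L$ noninteger entries, all outside $Z$. We choose a vertex and round these entries to obtain $g_0$. Then $g_0$ satisfies \eqref{eq-pointwise}, and $|\sum(f-g_0)[k]v_{n,k}|\leq Lt2^{-n}$. Each entry of $\T^n(f-g_0)$ involves at most $L$ blocks, so
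\begin{equation}\label{eq-first}
\T^n(f-g_0)=\eta e,\qquad e\in X_{N-n},\quad\|e\|\leq L^2t.
\end{equation}

\medskip
\textit{Step 2: setting the switches.} In this step, ``bounded'' means bounded by a constant depending only on $h,\beta,\delta$, and in particular not on $J$ or $m$. Note that $r$ and the coefficients of $F$ are bounded.

Put $y'=B_0^ry$. The polynomial $y'/\eta$ has bounded coefficients and takes the value $2^{-r}$ at $z=1$. Let $a$ be the Taylor polynomial of $\eta/y'$ of degree $p-1$ at $z=1$. Then
\[
a(z)y'(z)=\eta+\eta(z-1)^pb(z),
\]
where the polynomials $a$ and $b$ have bounded degrees and coefficients. There is an integer valued $x\in X_{N-n}$ such that
\[
a(\tau)e-x=c_0+\Delta^pv,\qquad|c_0|\leq2^{n-N-1},\quad v\in X_{N-n},\quad\|v\|\leq1/2,
\]
with $c_0$ a constant. To see this, choose an integer sequence $x'$ whose sum over a period is nearest to that of $a(\tau)e$. Since $\Delta$ is invertible on periodic sequences of mean zero, $a(\tau)e-x'=c_0+\Delta^pv'$. Now add to $x'$ the $p$-th difference of the nearest integer rounding of $v'$. By \eqref{eq-first}, $x$ is bounded. Moreover,
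\begin{equation}\label{eq-second}
\eta e-y'(\tau)x=y'(1)c_0+\mu\Delta^pu,\qquad
u=\frac{y'(\tau)v-\eta\,b(\tau)e}{\mu},
\end{equation}
and $u$ is bounded.

Let $G\in X_{N-n}$ be given by Lemma~\ref{lem-Q} for this $u$. Then $\|G\|\leq\|u\|+C_0$. So the integers
\[
k_{j,w}=F_w\,G[j]+\begin{cases}x[j],&w=0\cdots0,\\0,&\text{otherwise},\end{cases}\qquad j\in\ze,\ |w|=r,
\]
are bounded, and we let $J$ be an integer bound for their absolute values.

In the $j$-th block, for each $w$, there are $J$ switches on which $g_0=\lfloor f\rfloor$ and $J$ on which $g_0=\lfloor f\rfloor+1$. If $k_{j,w}\geq0$, we add $1$ on $k_{j,w}$ switches of the first kind. Otherwise we subtract $1$ on $|k_{j,w}|$ switches of the second kind. Doing this periodically, we obtain $g\in X_N$ which satisfies \eqref{eq-pointwise} and
\[
\T^n(g-g_0)=\sum_{j,w}k_{j,w}z^{-j}B_wy=y'(\tau)x+\mu\Delta^pG .
\]
Together with \eqref{eq-first}, \eqref{eq-second} and \eqref{eq-commute}, this gives
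\[
\T^{n+k}(f-g)=y'(1)c_0+\mu\Delta^p\Q^k(u-G),\qquad0\leq k\leq N-n.
\]
The numbers $n$, $\mu$ and $y'(1)$ are now fixed in terms of $h,\beta,\delta$. As $\T_{\tilde h}$ annihilates constants, Lemma~\ref{lem-Q} yields \eqref{eq-main} at all scales larger than $2^n$. At the remaining $n$ scales it follows from $\|f-g\|<2$. Finally, $\T$ preserves means, so $\mean(f-g)=y'(1)c_0=O(2^{-N})$. \qed

\section{Proof of Theorem~\ref{thm-lower}}

We use a norm argument of the kind in Garsia's separation lemma \cite{Ga}. The additional point is that decay of the coefficients at all scales forces decay of their conjugates.

Let $d=[K:\qu]$. Since $2^{-p}=q(1)\in\cc$, we have $\Nm\cc\leq2^{-pd}$. Since $\|\sigma q^{(m)}\|_1\geq|\sigma q(1)|^m=2^{-pm}$, we obtain
\begin{equation}\label{eq-p}
s(\sigma q)\leq p,\qquad\alpha(h)\geq pd-p(d-1)=p.
\end{equation}

\begin{lem}\label{lem-primitive}
Let $h$ be any wavelet filter and $\beta>p$. If $e\in X_N$ satisfies $\|\W_me\|\leq2^{-\beta m}$ for $1\leq m\leq N$, then $e=\mean e+\Delta^pu$, where $u\in X_N$ and $\|u\|$ is bounded in terms of $h$ and $\beta$ only.
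\end{lem}

\begin{proof}
Put $\psi_m(z)=\tilde h(z^{2^{m-1}})h^{(m-1)}(z)$, which has degree less than $L2^m$. The wavelet expansion of $e$ reads
\begin{equation}\label{eq-expansion}
e[n]=\mean e+\sum_{m=1}^N\sum_{j\in\ze}2^m\,\W_me[j]\,(\psi_m)_{n-2^mj}.
\end{equation}
Write $\tilde h(z)=(z-1)^p\tilde q(z)$. Then $\psi_m=(z-1)^p\chi_m$, where
\[
\chi_m(z)=(1+z+\dots+z^{2^{m-1}-1})^p\,\tilde q(z^{2^{m-1}})\,h^{(m-1)}(z).
\]
The first factor has coefficients at most $2^{m(p-1)}$. By orthonormality and the Cauchy--Schwarz inequality, $\|h^{(m-1)}\|_1\leq\sqrt L$. So the coefficients of $\chi_m$ are $O(2^{m(p-1)})$. At most $L$ of its translates by multiples of $2^m$ overlap at any point. Hence the $m$-th term of \eqref{eq-expansion} is $\Delta^pu_m$ with $u_m\in X_N$ and $\|u_m\|=O(2^{(p-\beta)m})$. We sum over $m$.
\end{proof}

Now let $\beta>\alpha(h)$, so that $\beta>p$ by \eqref{eq-p}. Define $f\in X_N$ by
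\[
\mean f=\tfrac12,\qquad\W_mf=0\quad(m<N),\qquad\W_Nf=2C2^{-\beta N}.
\]
Then $\|f-\frac12\|\leq2C2^{N/2-\beta N}$, which is at most $1/6$ for large $N$. Suppose that an integer valued $g$ satisfies \eqref{eq-main}, and put $y=\W_Ng[0]$. Then
\[
y\in\cc^N,\qquad0<|y|\leq3C2^{-\beta N},
\]
and $\|\W_mg\|\leq3C2^{-\beta m}$ for all $m$. By Lemma~\ref{lem-primitive}, $g=\mean g+\Delta^pu$ with $u$ bounded independently of $N$.

Every embedding $\sigma$ fixes the entries of $g$. The identity \eqref{eq-commute} also holds for $\sigma h$ and $\sigma q$, and $\sigma\tilde h(1)=0$. Therefore
\[
\sigma y=\T_{\sigma\tilde h}\T_{\sigma h}^{N-1}g[0]
=\T_{\sigma\tilde h}\Delta^p\T_{\sigma q}^{N-1}u[0]=O\bigl(\|\sigma q^{(N-1)}\|_1\bigr).
\]
Since $y$ is a nonzero element of $\cc^N$, we conclude that
\[
(\Nm\cc)^N\leq\prod_\sigma|\sigma y|\leq C'2^{-\beta N}\prod_{\sigma\neq\id}\|\sigma q^{(N-1)}\|_1,
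\]
with $C'$ independent of $N$. By \eqref{eq-s} and \eqref{eq-alpha}, this says $\beta\leq\alpha(h)+o(1)$, which is false for large $N$. \qed

\begin{rem}\label{rem-delta}
For any wavelet filter, the requirement $\|f-g\|<1$ limits the order to $1$. Let $f=1/2$ on $2^N\ze$ and $f=0$ elsewhere. Then the requirement forces $e=f-g=\pm f$. The coefficients of $\psi_k$ are at most $2^{-k/2}$ in absolute value. So if \eqref{eq-main} held with $\beta>1$, then \eqref{eq-expansion} applied to $\T^me$ would give $\|\T^me\|\leq2^{-N-1}+O(2^{-\beta m})$. But $\T^me$ has at most $L$ nonzero entries in a period, and their sum is $\pm2^{-m-1}$. Letting $N\to\infty$ and then $m\to\infty$ gives a contradiction.
\end{rem}

\section{Proof of Corollary~\ref{cor-values}}

(i) We may assume that $K$ is a number field. The first claim is \eqref{eq-p}. The Haar filter has $K=\qu$ and $\cc=\frac12\ze$, so $\alpha(h)=1$. For the converse, note that $h_0\in\cc$ and that $h_0^m$ is the constant term of $q^{(m)}$. Hence $\Nm\cc\leq\prod_\sigma|\sigma h_0|$ and $s(\sigma q)\leq-\log_2|\sigma h_0|$. The same holds for $h_L$, and so
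\[
\alpha(h)\geq-\log_2\min(|h_0|,|h_L|).
\]
Since $\sum h_n^2=1/2$ and $h(1)=1$, the equality $\alpha(h)=1$ forces $h=(1+z^L)/2$, with $L$ odd. If $L>1$, the $L$-th roots of unity other than $1$ contain a cycle violating Cohen's condition. Thus $L=1$.

\medskip
(ii) Here $p=2$, $K=\qu(\sqrt3)$ and
\[
q(z)=\frac{(1+\sqrt3)+(1-\sqrt3)z}8 .
\]
The ratio of the two coefficients is a unit. So $\cc$ is generated by $(1+\sqrt3)/8$, and $\Nm\cc=2^{-5}$. Since $\sigma q$ is linear, no two terms in the expansion of $\sigma q^{(m)}$ have the same degree, and $\|\sigma q^{(m)}\|_1=\|\sigma q\|_1^m=(\sqrt3/4)^m$. Hence $\alpha(h)=5-(2-\frac12\log_23)$.

\medskip
(iii) The Daubechies filters satisfy (\cite{Da}, Chapter 6)
\[
h(z)h(1/z)=(1-Y)^p\sum_{j=0}^{p-1}\binom{p-1+j}{j}Y^j,\qquad Y=\frac{2-z-z^{-1}}4 .
\]
The Laurent polynomials $(4Y)^j$ have integer coefficients and leading terms $\pm z^j$, and $4(1-Y)=z+2+z^{-1}$ is primitive. By Gauss's lemma, $\cc^2$ is therefore generated by the numbers $4^{-p-j}\binom{p-1+j}j$, $0\leq j<p$. The term $j=0$ shows that no odd prime contributes. The $2$-adic valuation of the $j$-th number is
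\[
\nu(p-1)+\nu(j)-\nu(p-1+j)-2p-2j.
\]
With $i=p-1-j$, we have $\nu(p-1+j)=\nu(2j+i)\leq\nu(j)+2i$. So the valuation is smallest at $j=p-1$, where it equals $\nu(p-1)-4p+2$. Thus
\[
-\log_2\Nm\cc=d\Bigl(2p-1-\frac{\nu(p-1)}2\Bigr),
\]
and the first inequality in (iii) follows from $s(\sigma q)\leq p$.

Finally, dividing the defining identity by $(1-Y)^p$ and putting $z=-1$, we find
\[
\bigl(2^pq(-1)\bigr)^2=\sum_{j=0}^{p-1}\binom{p-1+j}j=\binom{2p-1}{p}.
\]
By Bertrand's postulate there is a prime strictly between $p$ and $2p$, and it divides the right-hand side exactly once. Hence $q(-1)$ is irrational and $d\geq2$, which gives the second inequality. \qed

\end{document}
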